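# A DOUBLY LOGARITHMIC ITERATION BOUND FOR FINITE GENERATION IN QUADRATIC STOCHASTIC PROGRAMMING WITH PERTURBED COSTS

Claude

*Autonomous unpublished manuscript*

The finite generation method of Rockafellar and Wets is studied on strongly quadratic two-stage problems with $n$ first-stage variables, under uniform bounds on the conditioning and on the number of constraints. If the last $n+1$ dual responses are retained, it converges superlinearly for every probability distribution and almost every cost vector. If there are $N$ scenarios and the cost vector has a bounded density with bounded support, the exact solution is found in at most $(n+1)\log_{3/2}\log_2N+O(1)$ iterations on average, starting from a bounded gap. The order $\log\log N$ is necessary, already for $n=1$, for all methods that see only values and first and second derivatives of the expected recourse cost. The roles of the two quadratic terms are also examined.

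*Key words:* Stochastic Programming, Finite Generation, Superlinear Convergence, Smoothed Analysis, Lower Bounds.

## 1. Introduction

A two-stage stochastic program is usually solved after its distribution has been replaced by one with a large number $N$ of scenarios. A decomposition method then passes through all the scenarios in each iteration, and the number of passes governs the cost of a solution. The finite generation method of Rockafellar and Wets [9] is of this kind. It maximizes the dual objective over the convex hull of a few dual solutions, and it produces one new such solution per pass. In the strongly quadratic case it converges linearly. Its authors suggested that more generators might give better progress, and they set aside the effects of discretization.

Our question joins these two points. When a modest set of generators is kept, how many iterations does an exact solution take as a function of $N$, and what happens for a continuous distribution?

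The problem is

$$\text{minimize } F(x)=c\cdot x+\tfrac12x\cdot Cx+\Psi(x)\quad\text{over } x\in X\subset\mathbb R^n, \tag{P}$$

where

$$\Psi(x)=E\max_{z_\omega\in Z_\omega}\{z_\omega\cdot[h_\omega-T_\omega x]-\tfrac12z_\omega\cdot H_\omega z_\omega\}. \tag{1.1}$$

Two conditions are in force unless the contrary is stated. First, $X$ and the sets $Z_\omega\subset\mathbb R^m$ are nonempty convex polyhedra, each described by at most $s$ linear inequalities. Second, $C$ and $H_\omega$ are positive definite, and $T_\omega C^{-1}T_\omega^*\le\rho H_\omega$ for some $\rho\ge1$ and all $\omega$, as in [9, (4.13)]. Linear changes of the variables $x$ and $z_\omega$ do not affect the algorithm, so we may suppose that

$$C=I,\qquad H_\omega=I,\qquad |T_\omega a|^2\le\rho|a|^2\quad\text{for all }a. \tag{1.2}$$

We keep the symbol $C$, because it is allowed to be singular in Section 6. The probability space $(\Omega,P)$ is arbitrary. We require only that the normalized data be measurable, that $h$ be square integrable, and that the sets $Z_\omega$ have a square integrable selection.

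The algorithm is recalled in Section 2. In Section 3 we prove that, over $n+1$ iterations, the dual error is multiplied by at most $4\rho$ times the probability that an active set changes near the solution. For most $c$, this probability is at most roughly proportional to the radius of the neighborhood, whatever the distribution may be. That leads in Section 4 to superlinear convergence for almost every $c$, and to $O(\log\log N)$ iterations when $c$ is randomly perturbed. Section 5 shows that the dependence on $N$ cannot be improved, even with exact Hessians of $\Psi$. We do not determine the best dependence on $n$. In Section 6 we show that a doubly logarithmic bound in the accuracy survives for singular $C$, if $X$ is bounded and all generators are kept. When $H_\omega=0$, on the other hand, $\log_2N$ evaluations of $\Psi$ and its derivatives may be needed.

Linear rates have been proved for the finite-envelope methods of Rockafellar [8], and for related cutting-plane and conditional gradient methods by Zhou, Gupta and Udell [12] and Bredies et al. [2]. Faster behavior has been obtained with other algorithms. Zhu and Rockafellar [13] introduce conjugate directions and prove finite termination under a regularity condition. Qi and Womersley [6] and Chen, Qi and Womersley [3] obtain local superlinear convergence from generalized Hessians. To our knowledge, none of these works bounds the iteration count for an exact solution in terms of $N$. Our estimate over $n+1$ steps resembles Cohen's $n$-step estimate for conjugate gradients [4], but it needs no second derivatives and no restarts. The use of random perturbations follows the point of view of Spielman and Teng [10].

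## 2. Lagrangian representation and algorithm

Write $\langle z,z'\rangle=E\,z_\omega\cdot z'_\omega$, with norm $\|\cdot\|$, and let $Z$ be the set of square integrable selections of the sets $Z_\omega$. The Lagrangian is

$$L(x,z)=c\cdot x+\tfrac12x\cdot Cx+\langle z,h-Tx\rangle-\tfrac12\|z\|^2 ,$$

and the dual problem is to maximize $G(z)=\min_{x\in X}L(x,z)$ over $Z$.

The maximum of $L(x,\cdot)$ over $Z$ equals $F(x)$. It is attained at the *response* $\zeta(x)$, whose component $\zeta_\omega(x)$ is the projection of $h_\omega-T_\omega x$ on $Z_\omega$. Thus $\zeta_\omega$ is Lipschitz with constant $\sqrt\rho$, and $\nabla\Psi(x)=-ET_\omega^*\zeta_\omega(x)$ is Lipschitz with constant $\rho$. If $\bar x$ solves (P) and $\bar z=\zeta(\bar x)$, then $(\bar x,\bar z)$ is a saddle point of $L$ on $X\times Z$. We denote its value by $\bar\alpha$.

**Algorithm** [9]

*Step 0 (Initialization).* Choose a polytope $Z^1\subset Z$, that is, the convex hull of finitely many points. Set $\nu=1$.

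*Step 1 (Subproblem).* Find a saddle point $(\bar x^\nu,\bar z^\nu)$ of $L$ on $X\times Z^\nu$, with value $\bar\alpha_\nu$.

*Step 2 (Response).* Calculate $z^\nu=\zeta(\bar x^\nu)$ and $\varepsilon_\nu=F(\bar x^\nu)-\bar\alpha_\nu$. If $\varepsilon_\nu=0$, then $\bar x^\nu$ and $\bar z^\nu$ are optimal.

*Step 3 (Update).* Choose a polytope $Z^{\nu+1}\subset Z$ containing $\bar z^\nu$ and $z^\nu$. Increase $\nu$ by one and return to Step 1.

In the analysis we let the iteration continue after $\varepsilon_\nu=0$. We shall use the *window rule*

$$Z^{\nu+1}\supset\{\bar z^\nu\}\cup\{z^j\mid \max(1,\nu-n)\le j\le\nu\}, \tag{2.1}$$

which needs only $n+2$ generators, however large $\Omega$ may be. It is implied by the *cumulative rule*

$$Z^{\nu+1}\supset Z^\nu\cup\{z^\nu\}. \tag{2.2}$$

The dual errors $\bar\varepsilon_\nu=\bar\alpha-\bar\alpha_\nu=\bar\alpha-G(\bar z^\nu)$ are nonincreasing, and $0\le\bar\varepsilon_\nu\le\varepsilon_\nu$. The next facts are essentially contained in [9, Theorems 3 and 5]. We repeat the argument because $\Omega$ is assumed finite there.

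**Proposition 1.** *One has*

$$\tfrac12(\bar x^\nu-\bar x)\cdot C(\bar x^\nu-\bar x)+\tfrac12\|\bar z^\nu-\bar z\|^2\le\bar\varepsilon_\nu, \tag{2.3}$$

$$\bar\varepsilon_{\nu+1}\le\Big(1-\frac1{4\rho}\Big)\bar\varepsilon_\nu. \tag{2.4}$$

*Inequality (2.3) is also valid when $C$ is only positive semidefinite.*

**Proof.** Since $\bar z$ maximizes $L(\bar x,\cdot)$ and $\bar x^\nu$ minimizes $L(\cdot,\bar z^\nu)$,

$$\bar\alpha-\tfrac12\|\bar z^\nu-\bar z\|^2\ge L(\bar x,\bar z^\nu)\ge\bar\alpha_\nu+\tfrac12(\bar x^\nu-\bar x)\cdot C(\bar x^\nu-\bar x).$$

This is (2.3). With $C=I$ we have, for $x\in X$,

$$L(x,z)\ge L(\bar x^\nu,z)+\tfrac12|x-\bar x^\nu|^2-\langle z-\bar z^\nu,T(x-\bar x^\nu)\rangle,$$

so that $G(z)\ge L(\bar x^\nu,z)-\frac\rho2\|z-\bar z^\nu\|^2$. Strong concavity gives $\|z^\nu-\bar z^\nu\|^2\le2\varepsilon_\nu$. Hence $G(\bar z^\nu+t(z^\nu-\bar z^\nu))\ge\bar\alpha_\nu+(t-\rho t^2)\varepsilon_\nu$ for $0\le t\le1$. Take $t=1/(2\rho)$. □

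## 3. A local estimate

Let $\xi(v)$ be the minimizer of $v\cdot x+\frac12|x|^2$ over $X$, which is the projection of $-v$ on $X$. Put

$$\bar v=c-ET_\omega^*\bar z_\omega,\qquad v^\nu=c-ET_\omega^*\bar z^\nu_\omega,$$

so that $\bar x=\xi(\bar v)$ and $\bar x^\nu=\xi(v^\nu)$. The mapping

$$g_\omega(v)=\big(\xi(v),\zeta_\omega(\xi(v))\big)$$

is piecewise affine. Define

$$\pi(r)=P\{g_\omega\text{ is not affine on the open ball of radius $r$ about }\bar v\},$$

with $\pi(0)=0$. Events of this kind are measurable, since affinity of a continuous mapping can be tested at countably many midpoints.

**Theorem 1.** *Under the window rule (2.1), one has for every $\nu$*

$$\bar\varepsilon_{\nu+n+1}\le4\rho\,\pi\big(3\sqrt{\rho\bar\varepsilon_\nu}\big)\,\bar\varepsilon_\nu. \tag{3.1}$$

Like (2.4), this holds from the first iteration. It makes no assumption of nondegeneracy: scenarios that are degenerate at the solution are simply counted in $\pi$.

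The proof rests on showing that the errors

$$a_\nu=\bar x^\nu-\bar x$$

make obtuse angles with one another, up to a term contributed by the scenarios that change their active set. To state this, consider a relatively open convex set $S$ containing $\bar x$, with parallel subspace $V$. Let $\Omega_S$ be the event that $\zeta_\omega$ is affine on $S$. On this event, let $M_\omega$ be the linear part of $\zeta_\omega$, defined on $V$. Set

$$\pi_S=1-P(\Omega_S),\qquad B_S(a,a')=a\cdot Ca'+E\{1_{\Omega_S}\,M_\omega a\cdot M_\omega a'\}.$$

Then $B_S$ is a symmetric, positive semidefinite form on $V$.

**Proposition 2.** *Let $C$ be positive semidefinite. Suppose that $z^j\in Z^k$, that $\bar x^j$ and $\bar x^k$ lie in the relative interior of the same face of $X$, and that $S$ contains $\bar x^j$, $\bar x^k$ and $\bar x-2a_j$. Then*

$$B_S(a_j,a_k)+\tfrac12\bar\varepsilon_k\le\tfrac12\rho\,\pi_S\,(|a_j|^2+|a_k|^2). \tag{3.2}$$

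**Proof.** Introduce $q(x)=h-Tx-\zeta(x)$ and

$$\bar q=q(\bar x),\qquad d=q(\bar x^j)-\bar q,\qquad y_i=z^i-\bar z,\qquad u=\bar z^k-\bar z.$$

We suppress the subscript $\omega$ in pointwise relations. Note that $y_j+d=-Ta_j$. Since $\zeta_\omega(x)$ is a projection,

$$q(x)\cdot(z-\zeta(x))\le0\quad\text{for all }z\in Z_\omega. \tag{3.3}$$

In particular $\bar q\cdot u\le0$.

Consider first the optimality conditions in $x$. Let $\bar w=\nabla_xL(\bar x,\bar z)$ and $w=\nabla_xL(\bar x^k,\bar z^k)$, so that $w=\bar w+Ca_k-ET^*u$. We have $\bar w\cdot a_i\ge0$ for all $i$. The linear function $w\cdot x$ is minimized over $X$ at $\bar x^k$, and is therefore constant on the face in question. Thus $w\cdot a_j=w\cdot a_k\le0$. It follows that

$$\langle u,Ta_i\rangle=a_i\cdot Ca_k+\bar w\cdot a_i-w\cdot a_i\ge a_i\cdot Ca_k\quad\text{for }i=j,k. \tag{3.4}$$

Expanding $L(\bar x^k,\bar z^k)$ about $(\bar x,\bar z)$ and dropping the nonpositive terms $-\bar w\cdot a_k$ and $-\frac12a_k\cdot Ca_k$, we also get

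$$\bar\varepsilon_k\le-\langle\bar q,u\rangle+\tfrac12\|u\|^2+\langle u,Ta_k\rangle. \tag{3.5}$$

Next, $\bar z^k$ maximizes $L(\bar x^k,\cdot)$ over $Z^k$, which contains $z^j$. Therefore

$$0\ge\langle\bar q-Ta_k-u,\;y_j-u\rangle=\langle u,Ta_j\rangle+\langle u,Ta_k\rangle+E\Gamma, \tag{3.6}$$

where

$$\Gamma=(\bar q-Ta_k)\cdot y_j+u\cdot d-\bar q\cdot u+|u|^2.$$

We bound $\Gamma$ from below in two cases.

Suppose $\omega\in\Omega_S$. For $x\in S$ and $a\in V$, the points $\zeta(x)\pm tMa$ belong to $Z_\omega$ when $t$ is small. Then (3.3) yields

$$q(x)\cdot Ma=0\quad\text{for }x\in S,\ a\in V. \tag{3.7}$$

Since $\bar q-Ta_k=q(\bar x^k)+y_k$ and $y_i=Ma_i$ for $i=j,k$, the first term of $\Gamma$ equals $Ma_j\cdot Ma_k$. At the point $x=\bar x-2a_j$ we have $\zeta(x)=\bar z-2y_j$ and $q(x)=\bar q-2d$, by affinity. Applying (3.3) there with $z=\bar z^k$, and using (3.7), we obtain $(\bar q-2d)\cdot u\le0$. Hence

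$$\Gamma\ge Ma_j\cdot Ma_k-\tfrac12\bar q\cdot u+|u|^2. \tag{3.8}$$

Suppose instead that $\omega\notin\Omega_S$. From (3.3) at $\bar x^j$ we have $(\bar q+d)\cdot y_j\ge0$. Add the three inequalities

$$\bar q\cdot y_j\ge-d\cdot y_j,\qquad -Ta_k\cdot y_j\ge-\tfrac12|Ta_k|^2-\tfrac12|y_j|^2,\qquad u\cdot d\ge-\tfrac12|u|^2-\tfrac12|d|^2,$$

and recall that $|y_j+d|=|Ta_j|$. The result is

$$\Gamma\ge-\bar q\cdot u+\tfrac12|u|^2-\tfrac12|Ta_j|^2-\tfrac12|Ta_k|^2. \tag{3.9}$$

Substituting (3.4) for $i=j$, (3.8) and (3.9) into (3.6), we arrive at

$$B_S(a_j,a_k)-\tfrac12\langle\bar q,u\rangle+\tfrac12\|u\|^2+\langle u,Ta_k\rangle\le\tfrac12\rho\pi_S(|a_j|^2+|a_k|^2).$$

Because $\langle u,Ta_k\rangle\ge0$ by (3.4), the last three terms on the left add up to at least $\frac12\bar\varepsilon_k$ by (3.5). □

**Proof of Theorem 1.** We may assume that $r=3\sqrt{\rho\bar\varepsilon_\nu}$ is positive. We may also assume that $\xi$ is affine on the open ball of radius $r$ about $\bar v$, since otherwise $\pi(r)=1$ and (3.1) is trivial.

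Let $S$ be the image of this ball under $\xi$. It is a relatively open convex subset of $X$, so it lies in the relative interior of one face [7, Theorem 18.2]. Moreover $\pi_S\le\pi(r)$. For $j\ge\nu$, (2.3) gives

$$|a_j|^2\le2\bar\varepsilon_\nu,\qquad |v^j-\bar v|\le\sqrt\rho\,\|\bar z^j-\bar z\|\le\sqrt{2\rho\bar\varepsilon_\nu}<r/2.$$

Thus $S$ contains $\bar x^j$ and $\bar x-2a_j$. In view of (2.1), Proposition 2 applies whenever $\nu\le j<k\le\nu+n+1$.

The $n+2$ vectors $a_\nu,\dots,a_{\nu+n+1}$ satisfy a nontrivial linear relation whose coefficients add up to zero. So some vector $a$ is a positive combination of each of two disjoint, nonempty groups of them. Expanding $B_S(a,a)\ge0$, we find $j<k$ with $B_S(a_j,a_k)\ge0$. For this pair, (3.2) gives $\bar\varepsilon_k\le4\rho\pi_S\bar\varepsilon_\nu$. Finally $\bar\varepsilon_{\nu+n+1}\le\bar\varepsilon_k$. □

**Corollary.** *Suppose that $h_\omega$ has a conditional density given $T_\omega$ and $Z_\omega$, and that the cumulative rule (2.2) is used. Let $\mu$ be $n+1$ times the number of faces of $X$. Then $\bar\varepsilon_{\nu+\mu}=o(\bar\varepsilon_\nu)$ for every $c$.*

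**Proof.** Of the points $\bar x^\nu,\dots,\bar x^{\nu+\mu}$, some $n+2$ lie in the relative interior of one face. Apply the preceding argument to these, with $S$ the open ball of radius $3\sqrt{\bar\varepsilon_\nu}$ about $\bar x$. This gives $\bar\varepsilon_{\nu+\mu}\le4\rho\pi_S\bar\varepsilon_\nu$.

The projection on $Z_\omega$ is affine near every point outside a finite union of hyperplanes, and $h_\omega-T_\omega\bar x$ almost surely avoids that union. Since $\bar\varepsilon_\nu\to0$ by (2.4), we have $\pi_S\to0$. □

## 4. Convergence results

We now drop all assumptions on the distribution and let $c$ vary instead. The projection on a polyhedron with $s$ inequalities is affine on each sum of a face and its normal cone. There are at most $2^s$ such sums, and they cover the space. Hence $g_\omega$ is affine on each of at most $4^s$ convex polyhedra that cover $\mathbb R^n$.

**Proposition 3.** *Let $g_\omega$ be any continuous mappings on $\mathbb R^p$, measurable in $\omega$. Suppose each is affine on every member of a family of at most $J$ convex polyhedra covering $\mathbb R^p$. Let $A_\omega(r)$ be the set of $v$ such that $g_\omega$ is not affine on the open ball of radius $r$ about $v$. Then for every cube $Q$ of side $\ell$ with edges parallel to the axes,*

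$$\operatorname{vol}(A_\omega(r)\cap Q)\le2p^{3/2}J\ell^{p-1}r. \tag{4.1}$$

*Furthermore, for almost every $v$,*

$$P\{v\in A_\omega(r)\}=O(r\log^2r)\quad\text{as }r\to0. \tag{4.2}$$

**Proof.** If $v\in A_\omega(r)$ lies in one of the polyhedra $U$, then the ball about $v$ is not contained in $U$. One of the $2p$ points $v\pm\sqrt p\,re_i$ is then outside $U$, because their convex hull contains the ball. Fix $U$, $i$ and the sign. The points $v\in U$ with this property meet each line parallel to $e_i$ in an interval of length at most $\sqrt p\,r$. Summing the corresponding volumes proves (4.1).

By Fubini's theorem, the function $\sum_{i\ge1}i^{-2}2^iP\{v\in A_\omega(2^{-i})\}$ is integrable over every cube. It is therefore finite for almost every $v$. Since $A_\omega(r)$ increases with $r$, this implies (4.2). □

To pass from $\bar v$ to $c$, observe that

$$c=\Theta(\bar v),\qquad\text{where }\Theta(v)=v-\nabla\Psi(\xi(v)). \tag{4.3}$$

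The mapping $\Theta$ is Lipschitz with constant $1+\rho$. It therefore multiplies volumes by at most $(1+\rho)^n$.

**Theorem 2.** *Fix all the data other than $c$. For almost every $c\in\mathbb R^n$ there is a constant $K$ such that, under the window rule (2.1),*

$$\bar\varepsilon_{\nu+n+1}\le K\,\bar\varepsilon_\nu^{\,3/2}\log^2\bar\varepsilon_\nu\quad\text{whenever }0<\bar\varepsilon_\nu\le\tfrac12. \tag{4.4}$$

**Proof.** The set of $v$ where (4.2) fails is null, and so is its image under $\Theta$. For $c$ outside this image, $\pi(r)=O(r\log^2r)$. Apply Theorem 1. □

We shall use the following elementary fact:

$$\theta_{i+1}\ge\tfrac32\theta_i-O(\log\theta_i)\ \text{ with $\theta_0$ large}\quad\Longrightarrow\quad\theta_i\ge\text{const}\cdot(3/2)^i. \tag{4.5}$$

Indeed, such a sequence grows geometrically, so the relative losses $\theta_i^{-1}\log\theta_i$ are summable. By (2.4), (4.4) and (4.5), accuracy $\varepsilon$ is reached in $(n+1)\log_{3/2}\log(1/\varepsilon)+O(1)$ iterations.

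The constant in Theorem 2 depends on the distribution. The next theorem, our main result, gives a bound that does not.

**Theorem 3.** *Suppose $\Omega$ has at most $N$ points, where $N\ge4$, and the window rule (2.1) is used. Let $c$ be a random vector whose density is at most $D$ and vanishes outside a ball of radius $\sigma$. Assume $\bar\varepsilon_1\le\Delta$ for all $c$ in this ball, and put*

$$\kappa=2n^{3/2}4^sD(1+\rho)^{2n-1}(2\sigma)^{n-1}.$$

*Then for every $\delta\in(0,1)$, with probability at least $1-2\delta$, the algorithm has $\varepsilon_\nu=0$ at iteration*

$$\nu=(n+1)\lceil\log_{3/2}\log_2N\rceil+\nu_0,\qquad \nu_0=1+\big\lceil4\rho\log^+\!\big(10^5\rho^3\kappa^2\Delta/\delta^2\big)\big\rceil. \tag{4.6}$$

*In particular, the expected number of iterations is at most $(n+1)\log_{3/2}\log_2N+K$, where $K$ depends only on $n,s,\rho,D,\sigma,\Delta$.*

The scenarios and their probabilities are arbitrary here. Only the $n$ numbers in $c$ are perturbed, and the perturbation may be small, since $D$ enters (4.6) through its logarithm.

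**Proof.** By strong convexity, $\bar x$ is a nonexpansive function of $c$. Hence $\bar v=c+\nabla\Psi(\bar x)$ stays in a cube of side $2(1+\rho)\sigma$. Let $\Pr$ refer to the choice of $c$. From (4.1) and (4.3) we obtain

$$\Pr\{\bar v\in A_\omega(r)\}\le\kappa r\quad\text{for every }\omega\text{ and }r>0. \tag{4.7}$$

Consequently the mean of $\pi(r)$ is at most $\kappa r$. Define

$$t_i=\frac{\delta}{16\rho\kappa}\,2^{-i-(3/2)^i},\qquad i^*=\lceil\log_{3/2}\log_2N\rceil.$$

By Markov's inequality, with probability at least $1-\delta$ we have

$$\pi(t_i)\le2^i\kappa t_i/\delta\quad\text{for all }i\ge1. \tag{4.8}$$

By (4.7), the probability that $\bar v\in A_\omega(t_{i^*})$ for some $\omega$ is at most $N\kappa t_{i^*}\le\delta$. So with probability at least $1-2\delta$ we have both (4.8) and $\pi(t_{i^*})=0$. Fix such a $c$.

Let $r_\nu=3\sqrt{\rho\bar\varepsilon_\nu}$. The choice of $\nu_0$ and (2.4) give $r_{\nu_0}\le\delta/(100\rho\kappa)\le t_1$. If $r_\nu\le t_i$, then Theorem 1 and (4.8) yield

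$$r_{\nu+n+1}\le\sqrt{4\rho\pi(t_i)}\;t_i\le\tfrac12\,2^{-\frac12(3/2)^i}\,t_i=t_{i+1}.$$

Thus $r_\nu\le t_{i^*}$ for $\nu=\nu_0+(i^*-1)(n+1)$. One more application of Theorem 1 gives $\bar\varepsilon_\nu=0$ at the index (4.6). Then $\bar x^\nu=\bar x$ by (2.3), and $\varepsilon_\nu=0$.

Since $\nu_0$ grows only logarithmically in $1/\delta$, integration of this tail bound gives the assertion about the mean. □

**Remark.** Some values of $c$ must be excluded, even with one scenario. Take $X=\mathbb R$, $c=0$, $h=0$, $Z=\mathbb R^2_+$ and $Tx=(-x,x)$. Then $\bar x=0$, $\zeta(x)=(x_+,(-x)_+)$ and

$$G(z)=-\tfrac12(z_2-z_1)^2-\tfrac12|z|^2.$$

Start from $Z^1=\operatorname{co}\{(2,0),(0,1)\}$ and let $Z^{\nu+1}=\operatorname{co}(Z^\nu\cup\{z^\nu\})$.

Let $(\lambda,0)$ and $(0,\mu)$ be the generators nearest the origin on the two axes. By homogeneity, $G$ is maximized on the segment between them, and the maximizer is a multiple of $(\lambda+2\mu,\,2\lambda+\mu)$. One finds

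$$\bar x^\nu=\frac{\lambda\mu(\lambda-\mu)}{2(\lambda^2+\lambda\mu+\mu^2)}.$$

If $\lambda\ge2\mu$, this lies in $[\mu/7,\mu/2]$ and becomes the new $\lambda$, so the two axes exchange roles. Hence $1/7\le|\bar x^{\nu+1}|/|\bar x^\nu|\le1/2$ for all $\nu$.

## 5. Lower bounds

To see that the order $\log\log N$ is right, it suffices to consider

$$\text{minimize } F(x)=cx+\tfrac12x^2+\Psi(x)\ \text{ over }\mathbb R,\qquad\Psi(x)=\tfrac12E(h_\omega-x)_+^2, \tag{5.1}$$

with $0\le h_\omega\le1$ and $-1\le c\le0$. This is (P) with $Z_\omega=\mathbb R_+$, $T_\omega=1$ and $n=m=s=\rho=1$. The slopes of $F'$ lie between 1 and 2, and $\bar x\in[0,1]$.

An *evaluation* at $x$ returns $\Psi(x)$, $\Psi'(x)$ and the one-sided second derivatives of $\Psi$ at $x$. A *method* is a Borel rule that chooses $x_k$ from $c$ and the evaluations at $x_1,\dots,x_{k-1}$.

Newton's method is included. So is finite generation with $Z^1=\{0\}$ and $Z^{\nu+1}\subset\operatorname{co}(Z^\nu\cup\{z^\nu\})$, when the choices are based on the coefficients of its subproblems. Those coefficients are determined by the evaluations, because

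$$E\zeta(x)=-\Psi'(x),\qquad\langle h,\zeta(x)\rangle=2\Psi(x)-x\Psi'(x),$$

$$\langle\zeta(x),\zeta(x')\rangle=2\Psi(x)-(x-x')\Psi'(x)\quad\text{for }x'\le x.$$

**Theorem 4.** *For every method and every integer $\mu\ge1$, there is a distribution of $h$ on at most $2^{11\cdot2^\mu}$ points with the following property. For all $c$ in a subset of $[-1,0]$ of measure at least $7/8$,*

$$|x_k-\bar x|>2^{-22\cdot2^k}\quad\text{for }k=1,\dots,\mu. \tag{5.2}$$

*There is also a distribution on countably many points for which this holds for all $k$.*

Thus every method needs more than $\log_2\log_2N-5$ evaluations, for most $c$, on some problem with at most $N$ scenarios. For (5.1) with $c$ uniform and $Z^1=\{0\}$ one can take $\Delta=1$ in Theorem 3, so the two bounds agree up to an absolute constant.

The argument follows the pattern of the lower bound for interpolation search by Yao and Yao [11]. Doubly logarithmic bounds in the accuracy are known for second-order methods on smooth functions; see Arjevani, Shamir and Shiff [1]. Here the function must be an expected recourse cost with few scenarios, and it must be hard for most $c$ at once.

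**Proof.** We choose the distribution at random. Put

$$\gamma_k=2^{-k-8},\qquad\ell_1=1,\qquad\ell_{k+1}=2^{-k}\gamma_k^2\ell_k^2.$$

Induction gives $\log_2(1/\ell_k)=11\cdot2^k-3k-19$.

For $k=1,\dots,\mu$, divide $[0,1]$ into closed intervals of length $\ell_k$, called *blocks of level $k$*. Give each block $I=[b,b+\ell_k]$ an independent parameter $t_I$, uniform on $[0,1]$. At the four points $b+i\ell_k/3$, $i=0,1,2,3$, place the masses

$$2^{-k}\ell_k\cdot\tfrac14\big(t_I,\ 3(1-t_I),\ 3t_I,\ 1-t_I\big). \tag{5.3}$$

Put the remaining mass $2^{-\mu}$ at 0. The distribution has at most $3/\ell_\mu+1\le2^{11\cdot2^\mu}$ atoms. The construction and the argument below also make sense for $\mu=\infty$.

The derivative of (5.3) in $t_I$ is a third difference, so the moments of orders 0, 1 and 2 do not depend on $t_I$. Consequently *an evaluation at a point outside $I$ does not depend on $t_I$*.

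Inside $I$, on the other hand, $F'(x)$ is an affine function of $t_I$ with slope $-2^{-k}\ell_k\beta(x)$. On the three successive thirds of $I$, the function $\beta$ equals

$$\tfrac14(x-b),\qquad\tfrac12(b+\tfrac12\ell_k-x),\qquad-\tfrac14(b+\ell_k-x).$$

Therefore

$$|\beta(x)|\ge\tfrac14\operatorname{dist}\big(x,\tfrac12\ell_k\mathbb Z\big)\quad\text{for }x\in I. \tag{5.4}$$

Let $c$ be uniform on $[-1,0]$ and independent of the parameters. Let $\mathcal E_k$ be the event that $|x_j-\bar x|>\ell_k$ for all $j<k$; the event $\mathcal E_1$ is certain. We claim that

$$\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le32\gamma_k. \tag{5.5}$$

Let $\mathcal R_k$ be the event that $\bar x$ is within $2\gamma_k\ell_k$ of $\frac12\ell_k\mathbb Z$. The points of $[0,1]$ with this property have measure $8\gamma_k$. For fixed parameters, $c$ is a function of $\bar x$ with Lipschitz constant 2. Hence $\Pr(\mathcal R_k)\le16\gamma_k$.

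For a block $I$ of level $k$, let $\mathcal A_I$ be the event that

$$x_1,\dots,x_{k-1}\notin I,\qquad x_k\in I,\qquad\operatorname{dist}(x_k,\tfrac12\ell_k\mathbb Z)\ge\gamma_k\ell_k.$$

These events are disjoint. On $\mathcal E_k\setminus(\mathcal E_{k+1}\cup\mathcal R_k)$ we have $|x_k-\bar x|\le\ell_{k+1}\le\gamma_k\ell_k$. Then $\mathcal A_I$ occurs for the block containing $\bar x$, and $|F'(x_k)|\le2\ell_{k+1}$.

Now fix $c$ and all the parameters except $t_I$. As long as the evaluation points avoid $I$, the run of the method does not depend on $t_I$. So these data determine whether $\mathcal A_I$ occurs, and they determine $x_k$ when it does. By (5.4), the conditional probability that $|F'(x_k)|\le2\ell_{k+1}$ is then at most

$$\frac{4\ell_{k+1}}{2^{-k}\ell_k\cdot\gamma_k\ell_k/4}=16\gamma_k.$$

Summing over $I$ proves (5.5).

Since $\sum_k32\gamma_k=1/8$, with probability at least $7/8$ we have $|x_k-\bar x|>\ell_{k+1}\ge2^{-22\cdot2^k}$ for all $k\le\mu$. By Fubini's theorem, some fixed choice of the parameters has the stated property. □

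## 6. Removing strongly quadratic terms

Many applications have a linear first stage and quadratic penalties, so that $C=0$. For singular $C$, the result in [9, Theorem 4] is convergence under the cumulative rule, with no rate. Proposition 2 still provides one.

**Theorem 5.** *Let $C$ be any positive semidefinite matrix, with $H_\omega$ and $T_\omega$ as in (1.2). Suppose that $X$ is bounded and the cumulative rule (2.2) is used. Then for almost every $c$, problem (P) has a unique solution $\bar x$, and the number of indices $\nu$ with $|\bar x^\nu-\bar x|>\varepsilon$ is at most*

$$2n\log_{3/2}\log(1/\varepsilon)+O(1)\quad\text{as }\varepsilon\to0.$$

**Proof.** Put $f(x)=\frac12x\cdot Cx+\Psi(x)$. For a face $\Phi$ of $X$ with parallel subspace $V$, let $W\subset V^\perp$ be the cone of vectors $w$ such that $w\cdot x$ is minimized over $X$ at every point of $\Phi$. When $w$ is interior to $W$ relative to $V^\perp$, the set of minimizers is exactly $\Phi$.

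Consider the Lipschitz mapping $(x,w)\mapsto w-\nabla f(x)$ from $\operatorname{aff}\Phi\times V^\perp$ to $\mathbb R^n$. Call $(x,w)$ exceptional in any of the following cases:

(a) $w$ is on the boundary of $W$ in $V^\perp$;

(b) the restriction of $\nabla f$ to $\operatorname{aff}\Phi$ is not differentiable at $x$;

(c) estimate (4.2) fails at $x$ for the restrictions of the mappings $\zeta_\omega$ to $\operatorname{aff}\Phi$;

(d) the restriction of $f$ to $\operatorname{aff}\Phi$ has a singular Hessian at $x$.

Cases (b)–(d) are void if $\Phi$ is a vertex. Cases (a)–(c) describe a null set, by Rademacher's theorem and Proposition 3. In case (d), when (b) does not hold, the Jacobian of the mapping vanishes. By the area formula [5, Section 3.3], the exceptional pairs have a null image. Fix $c$ outside these images for all the faces.

Let $\bar x$ solve (P), let $\Phi$ be the face containing $\bar x$ in its relative interior, and put $\bar w=c+\nabla f(\bar x)$. Then $\bar w\in W$, and $(\bar x,\bar w)$ is not exceptional. By convexity, $F(x)\ge F(\bar x)+\bar w\cdot(x-\bar x)$, so every solution lies in $\Phi$. The Hessian form $B$ of $f$ on $V$ at $\bar x$ is positive definite. Hence $\bar x$ is the only solution.

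For $j<k$ we have $z^j\in Z^k$, so the Lipschitz continuity of $\nabla\Psi$ gives

$$\bar\alpha_k\ge L(\bar x^k,z^j)\ge F(\bar x^k)-\tfrac12\rho|\bar x^k-\bar x^j|^2.$$

Since $X$ is bounded, this forces $\varepsilon_k\to0$. Therefore $\bar x^k\to\bar x$, and $\bar z^k\to\bar z$ by (2.3). The vectors $w^k=\nabla_xL(\bar x^k,\bar z^k)$ then tend to $\bar w$. As $\bar x^k$ minimizes $w^k\cdot x$ over the polytope $X$, it lies in the relative interior of $\Phi$ for all $k$ beyond some $k_0$. If $\Phi$ is a vertex we are done, so assume it is not.

Let $S$ be the open ball in $\operatorname{aff}\Phi$ of radius $3r$ about $\bar x$. Then $\pi_S=O(r\log^2r)$. For $a\in V$ with $|a|=r$, (3.7) gives $-T_\omega a\cdot M_\omega a=|M_\omega a|^2$ on $\Omega_S$. It follows that

$$\big|a\cdot[\nabla f(\bar x+a)-\nabla f(\bar x)]-B_S(a,a)\big|\le\rho\pi_Sr^2.$$

Thus $B_S\to B$ as $r\to0$.

Suppose that two distinct indices $j,k>k_0$ have their errors in the shell

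$$r^{3/2}\log^2r\le|a|\le r. \tag{6.1}$$

Proposition 2 then yields

$$B_S\Big(\frac{a_j}{|a_j|},\frac{a_k}{|a_k|}\Big)\le\frac{\rho\pi_Sr^2}{r^3\log^4r}=O\Big(\frac1{\log^2r}\Big).$$

If the shell contained the errors of $2n+1$ such indices for arbitrarily small $r$, we would obtain in the limit $2n+1$ unit vectors with pairwise nonpositive products under $B$.

A Euclidean space of dimension at most $n$ contains at most $2n$ such vectors. To see this, project them on the orthogonal complement of one of them. At most one of the others is annihilated, the remaining products stay nonpositive, and induction applies.

Hence for all small $r$, the shell (6.1) accounts for at most $2n$ indices beyond $k_0$. Take $r_0$ small and $r_{i+1}=r_i^{3/2}\log^2r_i$. By (4.5), the range $\varepsilon\le|a|\le r_0$ is covered by $\log_{3/2}\log(1/\varepsilon)+O(1)$ shells. Only finitely many indices have $k\le k_0$ or $|a_k|>r_0$. □

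The quadratic term in the second stage cannot be removed in the same way. With $Z_\omega=[0,1]$ and $H_\omega=0$, problem (5.1) becomes

$$\text{minimize } cx+\tfrac12x^2+E(h_\omega-x)_+\quad\text{over }\mathbb R. \tag{6.2}$$

Let an evaluation now return the expected recourse cost and its one-sided derivatives. The standard lower bound for binary search takes the following form.

**Proposition 4.** *For every method and every $N=2^\mu$, there are $N$ equally likely values of $h$ such that, for all $c$ in a subset of $[0,1]$ of measure at least $7/8$, none of $x_1,\dots,x_\mu$ solves (6.2).*

**Proof.** Let $\theta=1/(100N)$. To each string $\alpha$ of $k<\mu$ signs attach an independent number $d_\alpha$, uniform on $[\theta^{k+1},2\theta^{k+1}]$. Define $h_\emptyset=0$ and $h_{\alpha\pm}=h_\alpha\pm d_\alpha$. The scenarios are the strings of length $\mu$.

The values descending from a string $\alpha$ of length $k$ have mean $h_\alpha$ and lie within $3\theta^{k+1}$ of it. The scenarios are therefore ordered lexicographically by their values.

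Exclude the values of $c$ within $3\theta$ of a multiple of $1/N$, a set of measure $6N\theta$. For any other $c$, the solution of (6.2) is the value $h_\omega$ that has exactly $\lfloor Nc\rfloor$ values above it. The string $\omega$ depends only on $c$.

Let $\alpha_k$ be the prefix of $\omega$ of length $k$, and let $I_k$ be the closed interval of radius $3\theta^{k+1}$ about $h_{\alpha_k}$. These intervals are nested and contain $\bar x$. Evaluations outside $I_{k-1}$ do not depend on $d_{\alpha_{k-1}}$. So, given that $x_j\notin I_j$ for all $j<k$, the probability that $x_k\in I_k$ is at most $6\theta^{k+1}/\theta^k=6\theta$.

For $c$ uniform, the total probability of the excluded events is at most $6(N+\mu)\theta<1/8$. Fubini's theorem completes the proof. □

When $H_\omega=0$, finite generation from responses is the single-cut L-shaped method, and Proposition 4 applies to it. The proposition does not cover methods that keep a separate model for each scenario, or the proximal master algorithm of [9, Section 5], which evaluates regularized recourse costs. Among methods that evaluate only $\Psi$ and its derivatives, however, the passage from linear to strongly quadratic recourse lowers the dependence on the number of scenarios from at least $\log N$ to $\log\log N$ under perturbed costs.
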